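# Understanding the Pattern Capacity of a ReLU Node in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU node trained by contrastive learning (CL) can settle on several different patterns of the same data. Tian (2023) describes these patterns as *locally maximal eigenvectors* (LMEs), weights that are the top eigenvector of the covariance they gate. We ask how many LMEs with relative eigengap $\gamma$ can coexist in dimension $d$. Without augmentation, the answer depends on the loss. First, under the quadratic loss the number is bounded independently of the data: it is at most $(C/\gamma)^{3d}$, and for $\gamma<1/2$ its maximum is $\exp\Theta(d\log(1/\gamma))$. Second, under InfoNCE there is no such bound: $n$ samples can support $(n/2d)^{d-1}$ LMEs whose gaps are arbitrarily close to $1$. In addition, we show that the quadratic loss admits $\exp(d^{c(\gamma)})$ well-separated LMEs for every $\gamma<1$, and that an LME needs no roughness condition to be a strict local optimum.

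## 1 Introduction

One explanation for the benefit of width in self-supervised learning is that nonlinearity creates many local optima, which differently initialized nodes then collect. Tian (2023) develops this view for contrastive learning (CL). A ReLU node with weight $w$ sees the data through a gated covariance matrix $A(w)$, and a learnable pattern is a *locally maximal eigenvector* (LME): a weight $w$ that is the top eigenvector of $A(w)$. That work exhibits distributions with $d$ orthogonal LMEs in dimension $d$. It also suggests, by comparing upper bounds on a roughness measure, that InfoNCE has more local optima than the quadratic loss.

This picture does not say how much there is to collect. *How many patterns can one ReLU node hold, and can richer data always supply more?* We count LMEs whose relative eigengap is at least $\gamma$, since this gap governs the convergence of power iteration to an LME. The gap does not obviously limit the count. The matrix $A(w)$ jumps whenever a sample changes its gate, and two LMEs with a fixed gap can be arbitrarily close.

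In this paper, we show that under the quadratic loss the supply is finite. No distribution in $\mathbb R^d$ with a finite second moment has more than $(C/\gamma)^{3d}$ such LMEs. For $\gamma<1/2$, the logarithm of this bound is sharp up to an absolute constant, jointly in $d$ and $\gamma$. In fixed dimension we also find the exact order, $\gamma^{-(d-1)}$.

We then show that InfoNCE removes the limit. Already in the plane, $n$ samples can support $n/2$ LMEs with gap $0.99$, while the quadratic loss has a bounded number on every dataset. This gives an unbounded separation between the two losses.

**Related works.** We know of no earlier bound on the number of LMEs that is independent of the data. Counting activation regions (Cover, 1965) gives $O(n^{d-1})$ for $n$ samples, and gives nothing for a continuous distribution. The bound $2^{n-1}$ on stable fixed points of threshold-linear networks (Curto et al., 2019) likewise grows with the number of gates. For other nonconvex objectives, the number of local minima does grow with the sample size (Auer et al., 1995; Wang et al., 2026).

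Our proofs borrow several ideas. Two of our examples multiply one-dimensional landscapes across coordinates, as in Auer et al. (1995). Our entropy argument uses the linear tilts of stochastic localization (Eldan, 2013; 2020). Our large-gap example stores codewords through their local views, as in Chaudhuri & Fiete (2019). Its algebraic ingredient is due to Mao (2026), who developed it for high-dimensional expanders.

## 2 Problem Setup

**Notation.** Let $d\ge2$, and let $x,x'\sim p_{\mathrm D}$ be independent samples in $\mathbb R^d$ with $\mathbb E\|x\|^2<\infty$. There is no augmentation. A node computes $h(w^\top x)$, where $h(t)=\max(t,0)$ and $\|w\|=1$. Its active region is $S_w:=\{x:w^\top x>0\}$ and its gated input is $\tilde x^w:=x\mathbf 1_{S_w}(x)$. We write $\mathbb V$ for the covariance matrix and $C$ for absolute constants. Given a pairwise importance $0\le\alpha\le1$, define

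$$A(w):=\tfrac12\mathbb E\big[\alpha(x,x')(\tilde x^w-\tilde x'^w)(\tilde x^w-\tilde x'^w)^\top\big],\qquad \mathcal E(w):=w^\top A(w)w .$$

Training follows $\dot w=(I-ww^\top)A(w)w$ (Tian, 2023, Lemma 3).

The quadratic loss corresponds to $\alpha\equiv1$, for which $A(w)=\mathbb V[\tilde x^w]$. When $p_{\mathrm D}$ is uniform on $x_1,\dots,x_n$, we consider three further choices from Tian (2023). With temperature $\tau>0$ and $d_{ij}^2:=\frac12(h(w^\top x_i)-h(w^\top x_j))^2$, they are, for $i\ne j$,

$$\alpha_{ij}=e^{-\|x_i-x_j\|^2/2\tau},\qquad \alpha_{ij}=e^{-d_{ij}^2/\tau},\qquad \alpha_{ij}=\frac{e^{-d_{ij}^2/\tau}}{\sum_{k\ne i}e^{-d_{ik}^2/\tau}} . \tag{1}$$

We call them *input Gaussian*, *output Gaussian* and *InfoNCE*. The last two come from the losses $\tau\sum_{i\neq j}e^{-d_{ij}^2/\tau}$ and $\tau\sum_i\log\sum_{j\ne i}e^{-d_{ij}^2/\tau}$. For these two, $A(w)$ uses $\alpha$ evaluated at $w$.

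**Definition 1** (LME with a gap). Let $0<\gamma\le1$. A unit vector $w$ is a *$\gamma$-LME* if $A(w)w=\lambda_ww$ with $\lambda_w>0$, and the other $d-1$ eigenvalues of $A(w)$ are at most $(1-\gamma)\lambda_w$. It is *regular* if $\mathbb P[w^\top x=0,\ x\ne0]=0$.

**Definition 2** (Capacity). $\mathrm{Cap}(d,\gamma)$ is the supremum, over all $p_{\mathrm D}$, of the number of $\gamma$-LMEs under the quadratic loss.

Our upper bounds on the capacity count all $\gamma$-LMEs, while our examples use only regular ones. The starting point is that freezing the gates underestimates the energy by at most a second-order term.

**Lemma 1** (Frozen gates). *Fix $\alpha$. If $w$ is a $\gamma$-LME and $v$ is a unit vector at angle $\theta$ to $w$, then*

$$\mathcal E(v)\le\lambda_w(1-\gamma\sin^2\theta)+\mathbb E\big[(v^\top x)^2\mathbf 1_{S_v\setminus S_w}\big]. \tag{2}$$

**Theorem 1** (Regular LMEs are local optima). *For fixed $\alpha$, every regular $\gamma$-LME is a strict local maximum of $\mathcal E$ on the sphere. For output Gaussian $\alpha$ and InfoNCE, every regular $\gamma$-LME is a strict local minimum of the loss.*

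See Appendix A for the proofs. Theorem 1 of Tian (2023) requires the eigengap to exceed the local roughness $\rho(w)$. At a regular LME of a ReLU node, local optimality needs no such comparison.

## 3 Quadratic loss

### 3.1 The capacity is finite

**Theorem 2** (Upper bound on the capacity). *For all $d\ge2$ and $0<\gamma\le1$,*

$$\mathrm{Cap}(d,\gamma)\le\min\Big\{\big(C\sqrt d/\gamma\big)^{d-1},\ \big(C/\gamma\big)^{3d}\Big\}.$$

See Appendix B for the proof. Intuitively, by (2), two LMEs must disagree on the gates of a definite amount of data, however close they are. A suitably weighted mean of the gated input therefore sends them to well-separated points in a ball of radius $O(\sqrt d)$. This gives the first bound.

Packing loses a factor of $\sqrt d$ per dimension. To remove it, we draw an LME at random and show that learning about its position also reveals its gates, at a rate controlled by $\gamma$. The total weighted uncertainty in the gates is $O(d)$, and this bounds the entropy of the random LME.

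Under the quadratic loss, the nodes of a one-layer network train independently. Theorem 2 thus limits the number of distinct $\gamma$-LMEs that such a network can collect, at any width.

### 3.2 Examples with many LMEs

**Theorem 3** (Matching examples). *For $d\ge2$ and $0<\gamma<1/2$, some finite dataset in $\mathbb R^d$ has at least $(\lceil1/\gamma\rceil-1)^{d-1}$ regular $\gamma$-LMEs.*

The integer $K=\lceil1/\gamma\rceil-1$ is at least $2$, so $K^2\ge K+1\ge1/\gamma$. Theorems 2 and 3 therefore give the following law.

**Corollary 1** (Capacity law). *Uniformly over $d\ge2$ and $0<\gamma<1/2$,*

$$\log\mathrm{Cap}(d,\gamma)=\Theta\big(d\log(1/\gamma)\big).$$

*In the same range, $\mathrm{Cap}(d,\gamma)=\Theta_d(\gamma^{-(d-1)})$.*

The LMEs of Theorem 3 lie close together, and the construction stops at $\gamma=1/2$. The next example has neither restriction.

**Theorem 4** (Large gaps). *For every $0<\gamma<1$ there is $c>0$ such that, for all sufficiently large $d$, some finite dataset in $\mathbb R^d$ has at least $\exp(d^c)$ regular $\gamma$-LMEs with pairwise inner products at most $1-\gamma$.*

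See Appendix C for both constructions. For fixed $1/2\le\gamma<1$ our bounds do not match: they place $\log\mathrm{Cap}(d,\gamma)$ between $d^{c}$ and $Cd$.

## 4 InfoNCE and Gaussian $\alpha$

The proof of Theorem 2 relies on one consequence of uniform $\alpha$: a sample that switches its gate is large only if it also contributes a large variance. Non-uniform $\alpha$ breaks this link. Consider two nearby samples $x$ and $x+z$ that are far from all others. When active, they contribute essentially a multiple of $zz^\top$ to $A(w)$. Their position decides *when* they are active, and their difference separately decides *what* they contribute.

**Theorem 5** (Unbounded capacity). *Fix $d\ge2$, $\tau>0$, $0<\gamma<1$ and any of the three choices in (1). For every integer $K\ge2$, there is a dataset of size $n=2+2(d-1)(K-1)$ in $\mathbb R^d$ with at least*

$$K^{d-1}\ge\Big(\frac{n}{2(d-1)}\Big)^{d-1}$$

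*regular $\gamma$-LMEs. For input Gaussian $\alpha$, no dataset of this size has more than $2(en/(d-1))^{d-1}$.*

See Appendix D for the proof. By Theorem 1, all of these LMEs are strict local optima.

**The role of augmentation.** Theorem 2 does not extend to arbitrary augmentations. With augmentation and $\alpha\equiv1$, the large-batch matrix is $A(w)=\mathbb V_{x_0}\mathbb E[\tilde x^w\mid x_0]$ (Tian, 2023, Lemma 2). Take two equally likely base samples in the plane. All views of the first are $0$, and the views of the second are uniform on the vertices of a centered regular $2k$-gon. Then $A(w)$ has rank one and is constant on each of $2k$ arcs. By reflection symmetry, the midpoint of every arc is a $1$-LME.

**Scope.** These results concern the largest possible number of LMEs. They do not count local optima that are not LMEs, and they do not estimate attractive basins or the counts on natural data.

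## A Problem Setup (Sec. 2)

**Proof of Lemma 1.** For real $a,b$ and gates $\sigma,\sigma'\in\{0,1\}$,

$$(h(a)-h(b))^2\le(\sigma a-\sigma'b)^2+(1-\sigma)h(a)^2+(1-\sigma')h(b)^2 .$$

If $\sigma=\sigma'=1$, this holds because $h$ is $1$-Lipschitz. Otherwise the right side is at least $h(a)^2+h(b)^2$, which bounds the left side.

Take $a=v^\top x$ and $b=v^\top x'$, with the gates of $w$. Multiplying by $\alpha/2\le1/2$ and taking expectations gives

$$\mathcal E(v)\le v^\top A(w)v+\mathbb E[(v^\top x)^2\mathbf 1_{S_v\setminus S_w}].$$

Finally, $v^\top A(w)v\le\lambda_w(\cos^2\theta+(1-\gamma)\sin^2\theta)$. ∎

**Proof of Theorem 1.** On $S_v\setminus S_w$ we have $0<v^\top x\le(v-w)^\top x$. So the last term of (2) is at most $\|v-w\|^2\,\mathbb E[\|x\|^2\mathbf 1_{S_v\setminus S_w}]$. By regularity and dominated convergence, this is $o(\theta^2)$ as $v\to w$. The first claim follows.

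Each of the two losses $\mathcal L$ is convex in the array $(d_{ij}^2)$, with partial derivatives $-\alpha_{ij}$. Freezing $\alpha$ at $w$ therefore gives $\mathcal L(v)-\mathcal L(w)\ge n^2(\mathcal E(w)-\mathcal E(v))$, and the first claim applies. ∎

## B The capacity is finite (Sec. 3.1)

In this appendix $\alpha\equiv1$. It suffices to bound every finite set of $\gamma$-LMEs. We use the standard volume bound: a $t$-separated subset of a ball of radius $R$ in $\mathbb R^k$ has at most $(1+2R/t)^k$ points. Hence the ball splits into at most $(1+4R/t)^k$ sets of diameter at most $t$.

Write $g_w:=\mathbb E\tilde x^w$ and $m_w:=g_w^\top w=\mathbb E h(w^\top x)\ge0$, and let $\triangle_{vw}$ be the symmetric difference of $S_v$ and $S_w$. For all $v,w$,

$$g_v^\top w\le m_w. \tag{3}$$

### B.1 Reduction to comparable LMEs

**Lemma 2** (Groups). *A finite set of $\gamma$-LMEs splits into at most $2\cdot25^d$ groups with the following property. For each group $\mathcal W$, after multiplying the data by a positive constant, all $v,w\in\mathcal W$ satisfy $\|v-w\|\le1/6$ and*

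- *(a) $\mathbb P[S_w^c]\,\|g_w\|^2\le1$ and $\|g_v-g_w\|^2\le12$;*
- *(b) $\mathbb E[xx^\top\mathbf 1_{\triangle_{vw}}]\preceq16I$;*
- *(c) $|\lambda_v-\lambda_w|\le16\|v-w\|^2$ and $1/2\le\lambda_w\le1$.*

*Proof.* Split the sphere into $25^d$ sets of diameter at most $1/6$. Split again according to whether $\mathbb P[S_w]\le2/3$. Within a group, scale the data so that $\max_w\lambda_w=1$. Then $A(w)\preceq I$.

(a) On $S_w^c$ we have $\tilde x^w-g_w=-g_w$, so $\mathbb P[S_w^c]\,g_wg_w^\top\preceq A(w)$. If $\mathbb P[S_v]$ and $\mathbb P[S_w]$ are at most $2/3$, this gives $\|g_v\|,\|g_w\|\le\sqrt3$. Otherwise $\mathbb P[S_v\cap S_w]\ge1/3$, and on this event

$$g_v-g_w=(\tilde x^w-g_w)-(\tilde x^v-g_v).$$

Projecting on a unit vector $z$ and taking $L^2$ norms gives $|z^\top(g_v-g_w)|/\sqrt3\le2$.

(b) The matrix is the second moment of $\tilde x^v-\tilde x^w$. This vector has covariance at most $4I$, and its mean has squared norm at most $12$.

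(c) Suppose $\lambda_v\ge\lambda_w$. Since $\mathcal E(v)=\lambda_v$, (2) and (b) give

$$\lambda_v-\lambda_w+\gamma\lambda_w\sin^2\theta\le\mathbb E[(v^\top x)^2\mathbf 1_{S_v\setminus S_w}]\le16\|v-w\|^2. \tag{4}$$

In particular, $\lambda_w\ge1-16/36>1/2$ throughout the group. ∎

### B.2 The packing bound

Fix a group $\mathcal W$ and a member $w_0$, and put $g_0:=g_{w_0}$. Define

$$\xi_0:=(-g_0,-1),\qquad \xi_1:=(x-g_0,-1),\qquad \omega(x):=\|\xi_0\|+\|\xi_1\|,\qquad y_w:=\mathbb E[\omega(x)\tilde x^w].$$

Here $\xi_0,\xi_1\in\mathbb R^{d+1}$, and $\|x\|\le\omega(x)\le\|x\|+2\|g_0\|+2$.

**Lemma 3** (A bounded monotone map). *For $v\in\mathcal W$, $\|y_v-y_{w_0}\|\le68\sqrt d$. If $v\ne w$ in $\mathcal W$ are at angle $\theta$, and $\delta=sv-tw$ with $s,t\ge1$, then*

$$(y_v-y_w)^\top\delta\ge\frac{\gamma\sin^2\theta}{2\|\delta\|}.$$

*Proof.* Let $\triangle=\triangle_{vw_0}\subseteq S_v^c\cup S_{w_0}^c$. Lemma 2(a) gives $\|g_0\|\sqrt{\mathbb P[\triangle]}\le2+\sqrt{12}\le5.5$. With Lemma 2(b), $\|\omega\mathbf 1_\triangle\|_{L^2}\le4\sqrt d+13\le17\sqrt d$. For a unit vector $z$, Cauchy–Schwarz now gives

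$$|z^\top(y_v-y_{w_0})|\le\mathbb E[\omega\,|z^\top x|\,\mathbf 1_\triangle]\le68\sqrt d.$$

For the second claim, assume by symmetry that $\lambda_v\ge\lambda_w$. We have $\delta^\top x\ge v^\top x>0$ on $S_v\setminus S_w$, and $\delta^\top x<0$ on $S_w\setminus S_v$. Therefore

$$(y_v-y_w)^\top\delta=\mathbb E[\omega\,|\delta^\top x|\,\mathbf 1_{\triangle_{vw}}]\ge\frac{\mathbb E[(\delta^\top x)^2\mathbf 1_{\triangle_{vw}}]}{\|\delta\|}\ge\frac{\mathbb E[(v^\top x)^2\mathbf 1_{S_v\setminus S_w}]}{\|\delta\|}.$$

Apply (4) with $\lambda_w\ge1/2$. ∎

**Proof of the first bound in Theorem 2.** Take $s=1/(v^\top w_0)$ and $t=1/(w^\top w_0)$. Both lie in $[1,72/71]$, and $\delta\perp w_0$. The line through $sv$ and $tw$ is at distance at least $1$ from the origin. Computing the area of the triangle $0,sv,tw$ in two ways gives $st\sin\theta\ge\|\delta\|$, so $\sin^2\theta\ge\|\delta\|^2/2$.

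By Lemma 3, the projections of the $y_w$ onto $w_0^\perp$ are $\gamma/4$-separated and lie in a ball of radius $68\sqrt d$. Thus $|\mathcal W|\le(1+544\sqrt d/\gamma)^{d-1}$. Sum over the groups. ∎

### B.3 Two inequalities for a random LME

Let $\epsilon^2=\gamma/200$. By Lemmas 2 and 3, $\mathcal W$ splits into at most $(C/\gamma^3)^d$ subgroups, on each of which

$$\|v-w\|\le\epsilon,\qquad\|g_v-g_w\|\le\epsilon,\qquad\|y_v-y_w\|\le\gamma^2\sqrt d/600. \tag{5}$$

It remains to show that each subgroup $\mathcal W'$ has at most $C^d$ members.

Let $\nu$ be any distribution on $\mathcal W'$, and let $U,U'\sim\nu$ be independent of each other and of $x$. Bars, $\mathrm{Cov}$ and $\mathbb V_\nu$ refer to $\nu$, with $x$ held fixed. Put $\bar u=\mathbb E_\nu U$ and $V=\mathrm{tr}\,\mathbb V_\nu[U]=1-\|\bar u\|^2$. For each $x$, let $f=U^\top x$, $\sigma=\mathbf 1\{f>0\}$ and $m=m_U$, and define

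$$a=\mathrm{Cov}(\sigma,f-m),\qquad b=\mathrm{Cov}(\sigma,m),\qquad c=a+b,\qquad T=\bar fa-\bar mc.$$

Note that $c=\mathrm{Cov}(\sigma,f)\ge0$. We bound $\mathbb E_xT$ from both sides.

**Lemma 4** (Averaged eigengap). $\mathbb E_xT\ge\gamma V/4$.

*Proof.* Expanding the product shows that

$$T=\mathbb E_\nu\big[(\sigma\bar f-\bar m)\big(\sigma(f-\bar f)-(m-\bar m)\big)\big].$$

Fix $U$ and average over $x$. The two factors have covariance $\bar u^\top A(U)(U-\bar u)$. Their means are $-B$ and $B$, where $B=\bar m-g_U^\top\bar u$. Hence

$$\mathbb E_xT=\mathbb E_\nu[\bar u^\top A(U)(U-\bar u)]-\mathbb E_\nu B^2.$$

We have $B=\mathbb E_{U'}[(g_{U'}-g_U)^\top U']$. By (3) and (5),

$$0\le(g_{U'}-g_U)^\top U'\le(g_{U'}-g_U)^\top(U'-U)\le\epsilon\|U'-U\|.$$

Thus $\mathbb E_\nu B^2\le2\epsilon^2V$.

Let $\chi=\bar u^\top U$. Then $0.99\le\chi\le1$ and $\bar\chi=\|\bar u\|^2=1-V$. Since $U$ is a $\gamma$-LME,

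$$\bar u^\top A(U)(U-\bar u)\ge\lambda_U(\chi-\bar\chi)+\gamma\lambda_U(\|\bar u\|^2-\chi^2).$$

By Lemma 2(c), $\lambda_U$ varies by at most $16\epsilon^2$. Also $\mathbb E_\nu|\chi-\bar\chi|\le2\mathbb E_\nu(1-\chi)=2V$. So the first term has mean at least $-32\epsilon^2V$.

In the second term, $\lambda_U\ge1/2$, and the bracket is nonnegative with mean $\mathbb E_\nu[\chi(1-\chi)]\ge0.99V$. Altogether, $\mathbb E_xT\ge(0.49\gamma-34\epsilon^2)V\ge\gamma V/4$. ∎

For the upper bound, lift the weights to $\mathbb R^{d+1}$:

$$Z:=(U,\ m_U-g_0^\top U),\qquad Y:=(y_U,0),\qquad\Gamma:=\mathbb V_\nu[Z],\qquad Q:=\mathrm{tr}\,\mathrm{Cov}(Y,Z)=\mathbb E_x[\omega c].$$

Then $f-m=\xi_1^\top Z$ and $-m=\xi_0^\top Z$. For each $x$, let $\zeta=\mathrm{Cov}(\sigma,Z)\in\mathbb R^{d+1}$ and $\pi_i=\nu[\sigma=i]$ for $i=0,1$. By Lemma 2,

$$\mathbb E_x\sum_{i}\pi_i\xi_i\xi_i^\top=\mathbb E_\nu\mathbb E_x\big[(\tilde x^U-g_0,-1)(\tilde x^U-g_0,-1)^\top\big]\preceq14I, \tag{6}$$

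because for fixed $U$ the vector inside has covariance at most $I$ and a mean of squared norm at most $13$.

**Lemma 5** (Position is tied to the gates). *For every $s>0$,*

$$\frac{\gamma}{52}\,\mathrm{tr}\,\Gamma\le R+\frac{14}{s^2}\,\mathrm{tr}\,\Gamma^2+\frac{s}{\sqrt\gamma}\,Q,\qquad\text{where}\quad R:=\mathbb E_x\sum_{i:\ 0<1-\pi_i<\gamma}\frac{\|\xi_i\|^2\|\zeta\|^2}{1-\pi_i}.$$

*Proof.* By (3) and Lemma 2(a),

$$(m_v-g_0^\top v)-(m_w-g_0^\top w)\le(g_v-g_0)^\top(v-w)\le\sqrt{12}\,\|v-w\|.$$

So $\mathrm{tr}\,\Gamma\le13V$, and Lemma 4 gives $\frac\gamma{52}\mathrm{tr}\,\Gamma\le\mathbb E_xT$.

Fix $x$. If $\pi_0\pi_1=0$ then $T=0$, so assume that both are positive. Since $f\le0$ when $\sigma=0$, $f>0$ when $\sigma=1$, and $m\ge0$, we have

$$c=\mathbb E_\nu[(1-\sigma)(\bar f-f)]\ge\pi_0\bar f,\qquad c=\mathbb E_\nu[\sigma(f-\bar f)]\ge-\pi_1\bar f,\qquad b=\mathbb E_\nu[(1-\sigma)(\bar m-m)]\le\pi_0\bar m.$$

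If $a\ge0$, these give $T\le c\,(a-\max(b,0))/\pi_0$. The numerator is at most $ca$. It is also at most $a^2$, since it equals $a^2-b^2$ for $b\ge0$ and $a^2+ab$ for $b<0$.

If $a<0$, then $b=c+|a|$, and $T\le\bar fa\le c|a|/\pi_1\le b\min(b,c)/\pi_1$.

Put $a_i=|\xi_i^\top\zeta|$, so that $a_1=|a|$ and $a_0=|b|$. In both cases we have shown

$$T\le\sum_{i=0}^1\frac{a_i\min(a_i,c)}{1-\pi_i}.$$

Cauchy–Schwarz gives $a_i^2\le\pi_i(1-\pi_i)\,\xi_i^\top\Gamma\xi_i$. We bound the $i$-th summand in one of three ways.

- If $1-\pi_i<\gamma$, it is at most $\|\xi_i\|^2\|\zeta\|^2/(1-\pi_i)$.
- If $\xi_i^\top\Gamma\xi_i>s^2\|\xi_i\|^2$, it is at most $\pi_i\xi_i^\top\Gamma\xi_i\le\pi_i\xi_i^\top\Gamma^2\xi_i/s^2$, because $(\xi_i^\top\Gamma\xi_i)^2\le\|\xi_i\|^2\,\xi_i^\top\Gamma^2\xi_i$.
- Otherwise it is at most $a_ic/(1-\pi_i)\le s\|\xi_i\|c/\sqrt\gamma$.

Sum over $i$ and average over $x$, using (6) and $Q=\mathbb E_x[\omega c]$. ∎

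### B.4 The entropy bound

**Proof of the second bound in Theorem 2.** We compare the Shannon entropy $H(\nu)$ with two potentials. For the first, let

$$\phi(\pi):=4(1-\pi)\log\frac{1-\pi+\gamma}{(1-\pi)(1+\gamma)},\qquad\phi(1):=0.$$

This function is continuous on $[0,1]$, and $0\le\phi(\pi)\le4\gamma\pi$ since $\log t\le t-1$. Moreover,

$$-\phi''(\pi)=\frac{4\gamma^2}{(1-\pi)(1-\pi+\gamma)^2},$$

which is positive, and is at least $1/(1-\pi)$ when $1-\pi<\gamma$. Define

$$\Phi(\nu):=\mathbb E_x\sum_i\|\xi_i\|^2\phi(\pi_i).$$

Since $\pi_i$ depends on $x$ only through finitely many gates, $\Phi$ is a finite combination of values of $\phi$. By (6), $\Phi\le56\gamma(d+1)$.

For the second potential, let $M=600\gamma^{-3/2}$ and

$$F_\eta(\nu):=\eta^2\,\mathrm{tr}\,\mathbb V_\nu[Z]+\mathrm{tr}\,\mathbb V_\nu[\eta Z-MY],\qquad F:=\min_{\eta\in\mathbb R}F_\eta.$$

If $\nu$ is not a point mass, the minimizer is $\eta=MQ/(2\,\mathrm{tr}\,\Gamma)$. It is positive, because Lemma 3 gives $Q=\frac12\mathbb E[(y_U-y_{U'})^\top(U-U')]>0$. By (5),

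$$0\le F\le M^2\,\mathrm{tr}\,\mathbb V_\nu[Y]\le\gamma d.$$

The formula for the minimizer shows that $F$ is continuous away from point masses. The middle bound shows that it is continuous at them.

We claim that $G:=\frac{\gamma}{100}H-\Phi-F$ is nonpositive. It is continuous and vanishes at point masses, so it suffices to show that no other $\nu$ maximizes it.

Suppose such a $\nu$ does, and freeze $\eta$ at its minimizing value. Then $\nu$ also maximizes $G_\eta:=\frac\gamma{100}H-\Phi-F_\eta$, since $G_\eta\le G$ with equality at $\nu$. For $j=1,\dots,d+1$ and small $|t|$, consider the probability distributions

$$\nu_{j,t}:=\big(1+t(Z_j-\bar Z_j)\big)\,\nu.$$

Let $\mathcal D$ denote the second derivative in $t$ at $t=0$, summed over $j$. Maximality gives $\mathcal DG_\eta\le0$.

Along $\nu_{j,t}$, the probability $\pi_1$ moves by $t\zeta_j$, and the mean of $Z$ moves by $t$ times the $j$-th column of $\Gamma$. Values $\pi_i\in\{0,1\}$ do not move. The second variance in $F_\eta$ is concave in $\nu$. Consequently,

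$$\mathcal DH=-\mathrm{tr}\,\Gamma,\qquad-\mathcal D\Phi\ge R,\qquad-\mathcal DF_\eta\ge2\eta^2\,\mathrm{tr}\,\Gamma^2.$$

Apply Lemma 5 with $s=\sqrt7/\eta$, and use $Q/\eta=2\,\mathrm{tr}\,\Gamma/M$. We obtain

$$\mathcal DG_\eta\ge\Big(\frac1{52}-\frac{2\sqrt7}{600}-\frac1{100}\Big)\gamma\,\mathrm{tr}\,\Gamma>0.$$

This contradiction proves the claim.

Taking $\nu$ uniform gives $\frac\gamma{100}\log|\mathcal W'|\le56\gamma(d+1)+\gamma d$, so $|\mathcal W'|\le C^d$. Multiplying by the number of groups and subgroups gives $(C/\gamma)^{3d}$. ∎

## C Examples with many LMEs (Sec. 3.2)

### C.1 Gaps below one half

**Proof of Theorem 3.** Let $K=\lceil1/\gamma\rceil-1$, so that $2\le K<1/\gamma$. Choose $\eta\in(0,1/2)$ so small that $\vartheta:=(K-1)/(K-2\eta)<1-\gamma$. Put $t_j=j-(K+1)/2$, and let $e_0,\dots,e_{d-1}$ be the standard basis. For small $\epsilon>0$, consider the vector $e_0$ together with

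$$z_{ij}^\pm=\frac{\pm e_i-\epsilon(t_j+\eta)e_0}{\sqrt{K-2\eta}},\qquad1\le i<d,\quad1\le j<K.$$

For $k\in\{1,\dots,K\}^{d-1}$, let $w=e_0+\epsilon\sum_it_{k_i}e_i$. Each $w^\top z_{ij}^\pm$ is a nonzero constant times $\epsilon$. For each $i$, exactly $k_i-1$ of the $z_{ij}^+$ and $K-k_i$ of the $z_{ij}^-$ are active.

Let $M_k$ be the sum of $zz^\top$ over the active vectors, including $e_0$. Then $M_k=\mathrm{diag}(1,\vartheta,\dots,\vartheta)+O(\epsilon)$ and $(M_kw)_0=1+O(\epsilon^2)$. For $i\ge1$,

$$(M_kw)_i=\frac{\epsilon}{K-2\eta}\Big(\sum_{l=1}^{k_i-1}(l-\eta)-\sum_{l=1}^{K-k_i}(l-\eta)\Big)=\epsilon t_{k_i}.$$

So $M_kw=w+O(\epsilon^2)$, and the top unit eigenvector of $M_k$ is $w+O(\epsilon^2)$. For small $\epsilon$, this eigenvector has the same strict gate signs as $w$, and the relative gap exceeds $\gamma$.

Form a dataset of size $n$ from these vectors and copies of $0$. On the activation region of $w$, we have $nA=M_k+O(1/n)$. For large $n$, the top eigenvector of this matrix remains in the region, with relative gap above $\gamma$. It is therefore a regular $\gamma$-LME. Different $k$ give different regions. ∎

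### C.2 Arbitrary gaps

Let $X=\mathbb F_q^s$, and let $D$ be a finite nonempty multiset of nonzero vectors in $X$. Suppose that every nonzero linear form on $X$ vanishes on at most $\beta|D|$ members of $D$. A *line* is a member $v\in D$ together with a coset of $\mathbb F_qv$. Let $\Lambda$ be the set of lines, and let $\mathcal F$ be the space of functions $X\to\mathbb F_q$ that are affine on every line.

**Lemma 6** (From affine functions to LMEs). *If $\beta+1/q\le1-\gamma$, then some dataset in dimension $q^s(q+|D|)$ has $|\mathcal F|$ regular $\gamma$-LMEs with pairwise inner products at most $1-\gamma$.*

*Proof.* For $a\in\mathbb F_q$, let $\varphi_a=e_a-\frac1q\mathbf 1\in\mathbb R^q$, so that $\varphi_a^\top\varphi_b=\mathbf 1\{a=b\}-1/q$. Work in $\mathbb R^{X\sqcup\Lambda}\otimes\mathbb R^q$. For each line $\ell$ and each affine function $g$ on it, with slope $g'$ along the direction of $\ell$, take the sample

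$$x_{\ell,g}=\sum_{P\in\ell}e_P\otimes\varphi_{g(P)}+\sqrt{|D|}\;e_\ell\otimes\varphi_{g'}.$$

There are $n=q^2|\Lambda|$ samples. For $F\in\mathcal F$, put $w_F=\sum_\ell x_{\ell,F|_\ell}$.

*Gates.* Every point lies on $|D|$ lines. Two distinct affine functions on a line agree in exactly one of $q+1$ places, counting the slope as a place. Hence

$$w_F^\top x_{\ell,g}=\begin{cases}\lambda:=|D|(q+1)(1-1/q),&g=F|_\ell,\\-|D|/q,&\text{otherwise.}\end{cases}$$

Let $M_F$ be the sum of $xx^\top$ over the active samples. Then $M_Fw_F=\lambda w_F$ and $\|w_F\|^2=\lambda|\Lambda|$.

*Gap.* The active samples have Gram matrix $(1-1/q)(BB^\top+|D|I)$, where $B$ is the line–point incidence matrix. The additive characters of $X$ diagonalize $B^\top B$. The character indexed by a linear form $y$ has eigenvalue $q\,|\{v\in D:y(v)=0\}|$. So the second eigenvalue of $M_F$ is at most $\lambda(q\beta+1)/(q+1)$.

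Centering gives $nA(w_F)=M_F-w_Fw_F^\top/n$. This changes only the eigenvalue of $w_F$, which becomes $\lambda(1-q^{-2})$. The ratio of any other eigenvalue to this one is at most

$$\frac{q\beta+1}{(q+1)(1-q^{-2})}\le\beta+\frac1q.$$

Thus $w_F/\|w_F\|$ is a regular $\gamma$-LME.

*Inner products.* Suppose distinct $F,F'\in\mathcal F$ differ on a set $J$ of density $t$. Every line meeting $J$ has at least $q-1$ points in $J$. Using the spectrum of $B^\top B$,

$$(1-1/q)|J|\le\frac{\mathbf 1_J^\top B^\top B\mathbf 1_J}{q|D|}\le(t+\beta)|J|.$$

By the formula for the gates, the cosine between $w_F$ and $w_{F'}$ is at most the fraction of lines that miss $J$. This fraction is at most $1-t\le\beta+1/q$. ∎

**Proof of Theorem 4.** Choose a prime power $r$ with $5/(r-1)\le1-\gamma$, and let $q=r^2$. For $d\ge q^{7r}$, let $G$ be the largest power of $r$ with $q^{7G}\le d$. Then $G>(\log_qd)/(7r)$.

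Lemma 7 in Appendix E supplies $X$ and $D$ with $\beta+1/q\le1-\gamma$ and $q^s(q+|D|)\le q^{7G}$. Apply Lemma 6 and pad the samples with zero coordinates. The number of LMEs is at least $q^{2^G}\ge\exp(d^c)$, with $c=1/(7r\log_2q)$. ∎

## D InfoNCE and Gaussian $\alpha$ (Sec. 4)

**Proof of Theorem 5.** Let $\kappa=1$ for InfoNCE, and $\kappa=e^{1/(2\tau)}$ for the two Gaussian choices. For small $\epsilon>0$, list $n/2$ pairs $(b_l,z_l)$, $l=1,\dots,n/2$. One is the *anchor* $(e_0,e_0)$, and the others are

$$\Big(e_i-\kappa\epsilon^2(j-\tfrac12)e_0,\ \ \epsilon(e_0+e_i)\Big),\qquad1\le i<d,\quad1\le j<K.$$

The dataset consists of the *twins* $L^lb_l$ and $L^lb_l+z_l$. We choose $L$ large after fixing $\epsilon$.

Identify $k\in\{0,\dots,K-1\}^{d-1}$ with $\sum_{i\ge1}k_ie_i$. Let $\Omega_k$ be the set of normalizations of the vectors

$$e_0+\kappa\epsilon^2u,\qquad u\perp e_0,\quad\|u-k\|_\infty\le1/4.$$

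These sets are disjoint, and each is homeomorphic to a cube. On $\Omega_k$, every $w^\top b_l$ is bounded away from zero. It is positive exactly for the anchor and for the pairs $(i,j)$ with $j\le k_i$. For large $L$, both twins have the same strict gate sign as $b_l$.

Now let $L\to\infty$. All estimates below are uniform on $\Omega_k$.

The output of an active sample differs from that of every sample except its twin by at least a constant times $L$. The same lower bound holds for the distance between the inputs. The corresponding Gaussian weights are therefore $e^{-\Omega(L^2)}$. Every InfoNCE denominator is at least $e^{-1/(2\tau)}$, because twins are at distance at most $1$. So the corresponding InfoNCE weights are also $e^{-\Omega(L^2)}$.

Since the samples have norm polynomial in $L$, these terms of $A(w)$ vanish in the limit. Pairs of inactive samples contribute zero. Hence

$$n^2A(w)\to\sum_{l\text{ active}}\alpha_l(w)\,z_lz_l^\top,$$

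where $\alpha_l(w)$ is $e^{-\|z_l\|^2/2\tau}$, $e^{-(w^\top z_l)^2/2\tau}$ or $1$, for the three choices respectively. The anchor has weight $\kappa^{-1}(1+O(\epsilon^2))$, and the other pairs have weight $1+O(\epsilon^2)$. After division by the anchor's weight, the limit is

$$e_0e_0^\top+\kappa\epsilon^2\sum_ik_i(e_0+e_i)(e_0+e_i)^\top+O(\epsilon^4).$$

This matrix has relative gap $1-O(\epsilon^2)$, and its top eigenvector is proportional to $e_0+\kappa\epsilon^2k+O(\epsilon^4)$.

Fix $\epsilon$ small and then $L$ large. For every $k$ and every $w\in\Omega_k$, the matrix $A(w)$ now has relative gap above $\gamma$, and its top unit eigenvector with positive $e_0$-coordinate lies in $\Omega_k$. This eigenvector depends continuously on $w$. Brouwer's theorem gives a fixed point in each $\Omega_k$, and that point is a regular $\gamma$-LME.

For input Gaussian $\alpha$, the matrix $A$ is constant on each open cell of the arrangement of hyperplanes $x_i^\perp$, $x_i\ne0$. A cell cannot contain both $w$ and $-w$, so it contains at most one LME. By Cover (1965), $n$ hyperplanes through the origin form at most $2\sum_{i<d}\binom{n-1}{i}\le2(en/(d-1))^{d-1}$ cells. ∎

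## E Other lemmas

The construction below, with directions from algebraic curves and affine functions from minors, is due to Mao (2026). We include a proof of the version that we need.

**Lemma 7** (Many affine functions). *Let $r$ be a prime power, $q=r^2$, and $G=r^j$ with $j\ge1$. In the notation of Appendix C.2, there exist $X$ and $D$ with*

$$s\le4G+1,\qquad|D|=(r-1)G,\qquad\beta=\frac4{r-1},\qquad\dim\mathcal F\ge2^G.$$

*Proof.* The $j$-th field in the tower of Garcia & Stichtenoth (1996) is a function field over $\mathbb F_q$ of genus at most $G$, with more than $(r-1)G$ rational places. Fix one such place $O$. Let $\mathcal L_m$ be the space of functions with no poles outside $O$ and pole order at most $m$ at $O$.

Let $X$ be the dual of $\mathcal L_{4G}$, so that $s\le4G+1$. Let $D$ consist of the evaluations at $(r-1)G$ other rational places. These are nonzero because $1\in\mathcal L_{4G}$. A nonzero linear form on $X$ is a nonzero member of $\mathcal L_{4G}$, which has at most $4G$ zeros. This gives the value of $\beta$.

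By Riemann–Roch, $\dim\mathcal L_{2G}\ge G+1$. Choose $\psi_1,\dots,\psi_G\in\mathcal L_{2G}$ with strictly increasing pole orders. For $P\in X$, define the matrix $H(P)=[P(\psi_a\psi_b)]_{a,b\le G}$. It is linear in $P$ and has rank at most one for $P\in D$. So every minor of $H$ is affine on every line, and belongs to $\mathcal F$.

It remains to show that the $2^G$ principal minors, including the empty minor $1$, are linearly independent functions on $X$. We use induction on $k$, for the principal minors of the leading $k\times k$ block. The case $k=0$ is clear.

By its pole order, $\psi_k^2$ is outside the span of the other products $\psi_a\psi_b$ with $a,b\le k$. We can therefore vary $H_{kk}$ while fixing the rest of the block. In any linear relation, the coefficient of $H_{kk}$ is then a relation among the principal minors of the $(k-1)\times(k-1)$ block. By induction, all minors containing the index $k$ have coefficient zero. By induction again, so do the others. ∎
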